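\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\me}{\mathsf{e}}

\title{Barrier strategies are optimal up to the mean deficit:\\ Time of ruin constraints and general claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study dividend payments in the Cram\'er-Lundberg model with continuous claim sizes whose mean excess function has a finite supremum $\me^*$. Barrier strategies need not be optimal in this model. We prove that, if the safety loading is nonnegative, every strategy is dominated by a deterministic time-dependent barrier that starts with $\me^*$ more capital: the barrier pays the same expected dividends up to every date and is ruined stochastically later. This covers at once all discount functions and all constraints that favour a later time of ruin. For a constraint on the discounted lifetime, with the same discount rate as the dividends, a constant barrier suffices, and the extra capital drops to the oscillation $\Delta$ of the mean excess function. With no extra capital, the best constant barrier in de Finetti's problem loses at most $\Delta$. None of the three bounds can be multiplied by a universal factor smaller than one.
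\end{abstract}

\section{Introduction}\label{Int}

In the Cram\'er-Lundberg model an insurer collects premiums at a constant rate and pays claims that form a compound Poisson process. De Finetti \cite{DF} proposed to value such a company by the expected discounted dividends it distributes before ruin. The simplest way of distributing them is a \emph{barrier strategy}, which pays out whatever exceeds a given level.

A barrier is optimal for exponential claims and, more generally, when the tail of the claim distribution is log-convex, see \cite{Loeffen,LR}. For other claims the optimum is a band strategy \cite{Gerber}, which can have several bands already for Gamma claims \cite{AM} and usually has to be found numerically \cite{AGF}. The failure of barriers is not exceptional. Miao \cite{Miao} recently proved that, among claim distributions with a continuous nondecreasing hazard rate, only the exponential one makes a barrier optimal for all values of the parameters, even if the barrier may depend on time.

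Maximal dividends also come at the price of certain ruin, and this has led to problems in which the time of ruin $\tau$ is constrained. Hipp \cite{Hipp03,Hipp18} bounded the probability of ruin, Paulsen \cite{Paulsen} and Grandits \cite{Grandits} considered ruin within a finite period in diffusion models, and Thonhauser and Albrecher \cite{TA} added a reward for survival to the objective. Hern\'andez and Junca \cite{HJ} imposed a lower bound on the discounted lifetime $\E\int_0^\tau e^{-\delta t}dt$, where $\delta$ is the rate at which dividends are discounted, and showed by duality that a constant barrier is optimal for exponential claims. This was extended to completely monotone L\'evy densities in \cite{HJM}, and to bounded dividend rates in \cite{JMPY}. Equilibrium strategies for two different discount rates are studied in \cite{ST}. Three directions are singled out in \cite{HJ}: general claims, other constraints such as $\E[\tau]\geq K$, and strategies that depend on time.

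We take up the three together. Since barriers cannot be exactly optimal in this generality, we ask how much a company gives up by using one. The answer is expressed by the mean excess function $\me(y)=\E[Y-y\mid Y>y]$ of a claim $Y$, whose distribution is assumed to be continuous with finite mean. Let $\me^*$ be the supremum of $\me$, let $\me_*$ be its infimum and put $\Delta=\me^*-\me_*$. When $\me^*<\infty$ we prove the following.
\begin{enumerate}[(i)]
\item Suppose that the safety loading is nonnegative. For every strategy with initial capital $x$ there is a deterministic time-dependent barrier with initial capital $x+\me^*$ that pays the same expected dividends up to every date and has a stochastically larger time of ruin (Theorem \ref{main}). The same barrier serves for every discount function and every constraint that favours later ruin.
\item For the constraint of \cite{HJ}, and for any loading, a constant barrier with initial capital $x+\Delta$ does at least as well as any given strategy with initial capital $x$ (Theorem \ref{constant}). For exponential claims $\Delta=0$, and we recover the optimality of barriers proved in \cite{HJ}.
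\item In de Finetti's problem, and in the problem of \cite{TA}, the value of the best constant barrier is within $\Delta$ of the optimal value, for any loading and with no extra capital (Theorem \ref{additive}).
\end{enumerate}
These bounds do not involve the premium rate, the claim intensity, the discount rate or the constraint. They are finite for bounded, Gamma and phase-type claims. For claims with a nondecreasing hazard rate, $\me^*$ is the mean claim, so that one average claim of capital is worth at least as much as the freedom to use all other strategies. In fact (i) and (ii) only use the mean deficit at ruin of the strategy to be dominated. In that form they also apply to heavy tails, with an amount of capital that depends on the strategy and, in (i), on a finite time horizon.

We know of no earlier bounds of this kind. The closest result for general claims is that a constant barrier is optimal in de Finetti's problem when the initial capital lies below the global minimiser of the derivative of the scale function, see \cite[Section 5]{APP}. Time-dependent barriers are known to be optimal in unconstrained finite horizon problems for Brownian motion \cite{DE} and for exponential claims \cite{Miao}. Bounds on the loss from a suboptimal strategy, in a Brownian model with exponential utility, are given in \cite{EK}.

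Several ideas are borrowed. Giving a simple rule a small extra resource and comparing it with the optimal rule is the point of view of Bulow and Klemperer \cite{BK} in auction theory, and extra initial surplus is used as a numerical yardstick for dividend rules in \cite{AFS}. The barrier in (i) is built by a recursion on a time grid, as in the inverse first-passage problem \cite{Anulova,EJ}, and is compared with its competitor through potential functions, as in Root's embedding \cite{CW}. The test functions for (ii) and (iii) are, up to constants, the value functions of the bail-out problem of \cite{APP}. Comparing that problem with de Finetti's goes back to \cite{LZ}.

The paper proceeds as follows. Section \ref{problem} sets up the model and the three problems. Section \ref{moving} proves (i), and Section \ref{flat} proves (ii) and (iii). Section \ref{examples} shows that the three bounds are sharp in the worst case and that (i) fails for a negative loading. Section \ref{conclusions} lists open questions, and the appendix contains four auxiliary lemmas.

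\section{Problem formulation}\label{problem}

Claims arrive at the jump times $T_1<T_2<\dots$ of a Poisson process $N$ with rate $\lambda>0$. Their sizes $Y_i>0$ are independent of each other and of $N$, with a continuous distribution function $G=1-\bar G$ and mean $m<\infty$. With a premium rate $c>0$, put
\[
S_t=\sum_{i=1}^{N_t}Y_i,\qquad \xi_t=ct-S_t,\qquad \mu=c-\lambda m .
\]
We work with any filtration $(\mathcal F_t)_{t\geq0}$ satisfying the usual conditions such that $S$ is adapted and its increments after time $t$ are independent of $\mathcal F_t$. The filtration may be the natural one, or it may be larger and allow randomised strategies.

A dividend strategy is an adapted, nondecreasing, c\`adl\`ag process $D$ with $D_{0-}=0$. For an initial capital $x\geq0$, the surplus and the time of ruin are
\[
X^D_t=x+\xi_t-D_t,\qquad \tau^D=\inf\{t\geq0:X^D_t<0\}.
\]
The strategy is admissible, written $D\in\Theta_x$, if dividends neither cause ruin nor are paid once it occurs: on $\{\tau^D<\infty\}$ we require $X^D_{\tau^D}<0$ and $D_t=D_{\tau^D-}$ for $t\geq\tau^D$. Then ruin happens only at claim times and $D_t\leq x+ct$. We call $|X^D_{\tau^D}|$ the \emph{deficit}. The initial capital is shown as a subscript of $\E$ and $\Prob$, and superscripts are dropped when the strategy is clear.

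A \emph{barrier} is a deterministic right-continuous function $b:[0,\infty)\to[0,\infty)$ such that $b(t)-ct$ is nonincreasing. The last condition only says that $b$ does not rise faster than the surplus can. The associated strategy is
\begin{equation}\label{barrier}
D^b_t=\sup_{s\leq t}\,\big(x+\xi_s-b(s)\big)^+,
\end{equation}
stopped at its time of ruin $\tau^b$. Until ruin, the surplus satisfies
\begin{equation}\label{recursion}
X^b_t=\min\{X^b_{T_i}+c(t-T_i),\,b(t)\},\qquad T_i\leq t<T_{i+1},
\end{equation}
where $T_0=0$ and, for $i=0$, the term $X^b_{T_0}$ on the right is read as $x$. Almost surely $b$ is continuous at every claim time, so no lump sum is paid at these times, and $D^b\in\Theta_x$. Among constant barriers we also allow $b=\infty$, which pays nothing.

For $y\geq 0$ with $\bar G(y)>0$ let $\me(y)=\E[Y_1-y\mid Y_1>y]$, and put
\[
\me^*=\sup_y\me(y),\qquad \me_*=\inf_y\me(y),\qquad \Delta=\me^*-\me_* .
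\]

\begin{remark}\label{values}
We always have $\me_*\leq\me(0)=m\leq\me^*$. If the claims are bounded by $M$, then $\Delta\leq\me^*\leq M$. If their hazard rate is nondecreasing, then $\me^*=m$. For Gamma claims with shape $\alpha$ and rate one, $\me$ moves monotonically from $\alpha$ to $1$, so $\Delta=|\alpha-1|$. For phase-type claims, $\me^*$ is at most the largest mean absorption time from a single phase.
\end{remark}

Let $a:[0,\infty)\to[0,\infty)$ be a Borel discount function. Let $\K$ be a set of probability laws on $[0,\infty]$ that \emph{favours later ruin}, meaning that a law which is stochastically larger than a member of $\K$ belongs to $\K$. The general problem is
\begin{equation}\label{P1}\tag{P1}
V(x):=\sup_{D\in\Theta_x}\ \E_x\Big[\int_{[0,\infty)}a(t)\,dD_t\Big]\quad\text{s.t.}\quad \mathrm{Law}(\tau^D)\in\K ,
\end{equation}
with $\sup\emptyset=-\infty$. Possible constraints include $\E[\tau]\geq K$, $\Prob(\tau\leq T)\leq\varepsilon$, $\Prob(\tau<\infty)\leq\varepsilon$, a lower bound on the whole survival curve, and any combination of these.

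For a discount rate $\delta>0$ write
\[
\V^D(x)=\E_x\Big[\int_{[0,\infty)}e^{-\delta t}dD_t\Big],\qquad
\Psi^D(x)=\E_x\Big[\int_0^{\tau^D}e^{-\delta t}dt\Big],
\]
and $\V^b,\Psi^b$ when $D=D^b$. The problem of \cite{HJ} is the special case
\begin{equation}\label{P2}\tag{P2}
V^K(x):=\sup_{D\in\Theta_x}\ \V^D(x)\quad\text{s.t.}\quad\Psi^D(x)\geq K .
\end{equation}
Up to the constant $-\Lambda K$, its Lagrangian relaxation with multiplier $\Lambda\geq0$ is
\begin{equation}\label{P3}\tag{P3}
V_\Lambda(x):=\sup_{D\in\Theta_x}\ \big\{\V^D(x)+\Lambda\Psi^D(x)\big\}.
\end{equation}
This is the problem of \cite{TA}, and for $\Lambda=0$ it is de Finetti's problem.

\section{Barriers for \eqref{P1}}\label{moving}

Throughout this section $\mu\geq0$. We fix $D\in\Theta_x$ with time of ruin $\tau$, a horizon $T\in(0,\infty]$ and a number $\ell\in(0,\infty)$ such that
\begin{equation}\label{H}
\E_x\big[\,|X^D_\tau|\ \big|\ \tau\big]\leq\ell\quad\text{a.s. on }\{\tau<T\}.
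\end{equation}
By Lemma \ref{deficit}, if $\me^*<\infty$ then \eqref{H} holds for every strategy with $\ell=\me^*$ and $T=\infty$. For any $G$ and any finite $T$ it holds with $\ell=\sup_{y\leq x+cT}\me(y)<\infty$.

Put $z=x+\ell$, $A(t)=\E_x[D_t]$ and $U_t=X^D_t+\ell$. We compare $U$ with the surplus of a company that also starts at $z$ and pays the expected amounts $A$, always taking them from the highest levels of its surplus. That company is stopped below $0$, whereas $U$ is stopped at a position whose mean is nonnegative. The comparison is made through the functions
\[
H_\rho(k)=\int (y\wedge k)\,\rho(dy),\qquad k\in[0,\infty],
\]
where $\rho$ is a measure with bounded support in $[0,\infty)$ and total mass $|\rho|\leq1$. Let
\[
\nu_t(dy)=\Prob_x(U_t\in dy,\ \tau>t),
\]
which is carried by $[\ell,z+ct]$. For a step size $0<h\leq\ell/c$ and for $k\in[\ell,\infty]$ define
\[
\phi_k(y)=\E\big[(y+\xi_h)\wedge k\big].
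\]
This function is concave, nondecreasing and $1$-Lipschitz. Since $\xi_h\leq ch\leq k$,
\begin{equation}\label{phi0}
\phi_k(0)=\mu h\geq0 .
\end{equation}

\begin{prop}\label{onestep}
Let $k\in[\ell,\infty]$.
\begin{enumerate}[(i)]
\item If $t\geq 0$ and $t+h<T$, then
\begin{align}
H_{\nu_{t+h}}(k)&\leq\int\phi_k\,d\nu_t+\lambda ch^2,\label{up1}\\
H_{\nu_{t+h}}(\infty)+A(t+h)-A(t)&\leq\int\phi_\infty\,d\nu_t .\label{up2}
\end{align}
\item Start the surplus from $\rho$, run it for a time $h$ without dividends, and let $Q\rho$ be its distribution on the event that ruin has not occurred. Then
\begin{equation}\label{low}
H_{Q\rho}(k)\geq\int\phi_k\,d\rho-\lambda ch^2 .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $F=\{t<\tau\leq t+h\}$. Ruin requires a claim, so $\Prob(F)\leq\lambda h$, and \eqref{H} gives
\begin{equation}\label{positive}
\E[U_\tau;F]=\E\big[\ell-|X^D_\tau|;F\big]\geq0 .
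\end{equation}
Put $\hat U=U_t+\xi_{t+h}-\xi_t$. By independence of the increments, $\int\phi_k\,d\nu_t=\E[\hat U\wedge k;\tau>t]$. On $\{\tau>t+h\}$ we have $\hat U\geq U_{t+h}$. On $F$ we have $\hat U\geq U_\tau-(S_{\tau+h}-S_\tau)$, and the same lower bound holds for $\hat U\wedge k$ because $U_\tau<\ell\leq k$. By \eqref{positive} and the strong Markov property of $S$,
\[
\int\phi_k\,d\nu_t\geq H_{\nu_{t+h}}(k)-\lambda mh\,\Prob(F).
\]
Since $\lambda m\leq c$, this proves \eqref{up1}. Next let $\vartheta=\tau\wedge(t+h)$. Optional stopping for the martingale $\xi_s-\mu s$ gives
\[
\E[U_\vartheta+D_\vartheta-D_t;\ \tau>t]=\E[U_t+\mu(\vartheta-t);\ \tau>t]\leq\int\phi_\infty\,d\nu_t .
\]
The left-hand side equals $H_{\nu_{t+h}}(\infty)+\E[U_\tau;F]+A(t+h)-A(t)$, so \eqref{up2} follows from \eqref{positive}.

(ii) From any starting point $y$, ruin by time $h$ has probability at most $\lambda h$, and on that event $y+\xi_h\leq ch$. Discarding the event therefore lowers $\E[(y+\xi_h)\wedge k]$ by at most $\lambda ch^2$.
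\end{proof}

We now construct a barrier that pays only at the times $t_j=jh$. Let $\alpha_0=A(0)$ and $\alpha_j=A(t_j)-A(t_{j-1})$ for $j\geq1$. Let $\rho_0^-$ be the unit mass at $z$. Given $\rho^-_j$, define
\begin{equation}\label{levels}
b_j=\min\Big\{r\geq0:\int(y-r)^+\rho_j^-(dy)\leq \alpha_j\Big\},
\end{equation}
let $\rho_j$ be the image of $\rho^-_j$ under $y\mapsto y\wedge b_j$, and let $\rho^-_{j+1}=Q\rho_j$. Finally put
\[
b^h(t)=b_j+c(t-t_j),\qquad t_j\leq t<t_{j+1}.
\]
We have $b_0\leq z$, and $b_{j+1}\leq b_j+ch$ because $\rho^-_{j+1}$ is carried by $[0,b_j+ch]$. Hence $b^h$ is a barrier. Under it, $\rho_j^-$ and $\rho_j$ are the distributions of the surviving surplus just before and just after the payment at $t_j$. The integral in \eqref{levels} is continuous in $r$, so the expected payment at $t_j$ is
\begin{equation}\label{paid}
H_{\rho_j^-}(\infty)-H_{\rho_j^-}(b_j)=\min\{\alpha_j,\ H_{\rho^-_j}(\infty)\}.
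\end{equation}

\begin{prop}\label{grid}
Let $0\leq t<T$. For all sufficiently small $h$,
\[
\E_z\big[D^{b^h}_t\big]=A\big(h\lfloor t/h\rfloor\big),\qquad
\Prob_z\big(\tau^{b^h}>t\big)\geq\Prob_x(\tau>t)-\lambda h\Big(1+\frac{2ct}{\ell}\,e^{\mu t/\ell}\Big).
\]
\end{prop}

\begin{proof}
Let $\varepsilon_0=0$ and $\varepsilon_{j+1}=(1+\mu h/\ell)\varepsilon_j+2\lambda ch^2$, so that $\varepsilon_j\leq2\lambda ch\,t_je^{\mu t_j/\ell}$. We claim that, for $t_j<T$ and $k\in[\ell,\infty]$,
\begin{align}
H_{\rho_j^-}(k)&\geq H_{\nu_{t_j}}(k)-\varepsilon_j,\label{i1}\\
H_{\rho_j^-}(\infty)-\alpha_j&\geq H_{\nu_{t_j}}(\infty)-\varepsilon_j,\label{i2}\\
H_{\rho_j}(k)&\geq H_{\nu_{t_j}}(k)-\varepsilon_j.\label{i3}
\end{align}
For $j=0$, \eqref{i1} and \eqref{i2} hold because $U_0=z-D_0$.

Suppose that \eqref{i1} and \eqref{i2} hold for $j$. We have $H_{\rho_j}(k)=H_{\rho_j^-}(k\wedge b_j)$. For $k\leq b_j$, \eqref{i3} is therefore the same as \eqref{i1}. For $k>b_j$, \eqref{paid} and \eqref{i2} give
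\[
H_{\rho_j}(k)\geq H_{\rho_j^-}(\infty)-\alpha_j\geq H_{\nu_{t_j}}(\infty)-\varepsilon_j\geq H_{\nu_{t_j}}(k)-\varepsilon_j .
\]

Suppose that \eqref{i3} holds for $j$ and that $t_{j+1}<T$. By \eqref{low}, \eqref{phi0} and Lemma \ref{order},
\[
H_{\rho^-_{j+1}}(k)\geq\int\phi_k\,d\rho_j-\lambda ch^2
\geq\int\phi_k\,d\nu_{t_j}-\Big(1+\frac{\mu h}{\ell}\Big)\varepsilon_j-\lambda ch^2 .
\]
Now \eqref{up1} and \eqref{up2} yield \eqref{i1} and \eqref{i2} for $j+1$. This proves the claim.

For $t_j\leq t$ we have $H_{\nu_{t_j}}(\infty)\geq\ell\,\Prob(\tau>t)\geq\ell e^{-\lambda t}$. If $h$ is small, this exceeds $\varepsilon_j$ for all such $j$. Then \eqref{i2} shows that the minimum in \eqref{paid} is $\alpha_j$, which proves the first assertion. For the second, take $j=\lfloor t/h\rfloor$. By \eqref{i3} and Lemma \ref{order},
\[
\Prob_z\big(\tau^{b^h}>t\big)\geq|\rho_j|-\lambda h\geq\Prob_x(\tau>t_j)-\varepsilon_j/\ell-\lambda h .\qedhere
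\]
\end{proof}

Letting the step size tend to zero gives the main result.

\begin{thm}\label{main}
Let $c\geq\lambda m$, and let $D\in\Theta_x$ satisfy \eqref{H} for some $\ell\in(0,\infty)$ and $T\in(0,\infty]$. Then there is a barrier $b$ such that, for all $0\leq t<T$,
\begin{equation}\label{domination}
\E_{x+\ell}\big[D^b_t\big]=\E_x[D_t]\qquad\text{and}\qquad\Prob_{x+\ell}(\tau^b>t)\geq\Prob_x(\tau^D>t).
\end{equation}
Given $x+\ell$, the barrier depends on $D$ only through the function $t\mapsto\E_x[D_t]$. If $\me^*<\infty$, the conclusion holds for every $D\in\Theta_x$ with $\ell=\me^*$ and $T=\infty$.
\end{thm}

\begin{proof}
The barriers $b^{1/n}$ are defined in terms of $z$ and $A$ alone. Let $b$ be the limit of a subsequence given by Lemma \ref{compact}. By Proposition \ref{grid}, \eqref{domination} holds at every $t\in(0,T)$ at which both $b$ and $A$ are continuous. Such points are dense, and all four functions of $t$ in \eqref{domination} are right-continuous. Hence \eqref{domination} holds on $[0,T)$. The last assertion follows from Lemma \ref{deficit}.
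\end{proof}

\begin{cor}\label{sandwich}
Let $c\geq\lambda m$ and $\me^*<\infty$. Let $B(x)$ be the value of \eqref{P1} when only barriers are allowed. For every discount function $a$, every $\K$ that favours later ruin, and every $x\geq0$,
\[
B(x)\leq V(x)\leq B(x+\me^*).
\]
\end{cor}

\begin{proof}
The objective of \eqref{P1} equals $\int a\,dA$, with $A(t)=\E_x[D_t]$. If $D$ is feasible, then the barrier of Theorem \ref{main} is feasible from $x+\me^*$ and has the same function $A$.
\end{proof}

\section{Constant barriers for \eqref{P2} and \eqref{P3}}\label{flat}

In this section barriers are constant and $\mu$ may have either sign. For $u:\R\to\R$, with $u'$ denoting the right derivative, put
\[
\Lg u(y)=cu'(y)+\lambda\,\E[u(y-Y_1)]-(\lambda+\delta)u(y).
\]
Let $W$ be the $\delta$-scale function of $\xi$. It vanishes on $(-\infty,0)$, and on $[0,\infty)$ it is the solution of $\Lg W=0$ with $W(0)=1/c$. Because $G$ is continuous, $W$ is $C^1$ on $[0,\infty)$, and $W'>0$ there. Put
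\[
W_1(y)=\int_0^yW(r)\,dr,\qquad W_2(y)=\int_0^yW_1(r)\,dr,\qquad w(b)=\frac{W(b)}{W'(b)} .
\]
Integrating $\Lg W=0$ gives $\Lg W_1(y)=1$ and $\Lg W_2(y)=y$ for $y\geq0$. Apply Lemma \ref{verification}(ii) to $W$ and to $w(b)W-W_1$, both continued linearly beyond $b$. This gives the standard formulas (compare \cite[Section 3]{APP})
\begin{equation}\label{formulas}
\V^b(y)=\frac{W(y)}{W'(b)},\qquad\Psi^b(y)=w(b)W(y)-W_1(y),\qquad 0\leq y\leq b<\infty.
\end{equation}
For $y>b$ we have $\V^b(y)=y-b+\V^b(b)$ and $\Psi^b(y)=\Psi^b(b)$. For fixed $y$, both quantities are continuous in $b\in[0,\infty]$. At $b=\infty$ this holds because nothing is paid before time $(b-y)/c$.

A company that starts at its barrier $b$ pays $\bar\xi_t=\sup_{s\leq t}\xi_s$ until $\bar\xi_t-\xi_t$ first exceeds $b$. Since $w(b)=\V^b(b)$, it follows that
\begin{equation}\label{wmono}
w\text{ is nondecreasing}\quad\text{and}\quad
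\lim_{b\to\infty}w(b)=\delta\int_0^\infty e^{-\delta t}\,\E[\bar\xi_t]\,dt\geq\frac\mu\delta .
\end{equation}

For $b\in[0,\infty)$ let $p_b(y)=\E_y[e^{-\delta\tau^b}]=1-\delta\Psi^b(y)>0$ when $y\geq0$, and $p_b(y)=1$ when $y<0$. Given $\ell>0$, define
\begin{equation}\label{test}
\sigma_b=\frac1{p_b(b)},\qquad v_b(y)=\sigma_b\Big(\ell+\int_0^yp_b(r)\,dr\Big),\qquad
\Lambda_b=\sigma_b\big(\delta w(b)+\delta\ell-\mu\big).
\end{equation}
The function $v_b-\Lambda_b/\delta$ is the bail-out value function \cite[(5.4)]{APP} with injection cost $\sigma_b$. The number $\Lambda_b$ is continuous in $b$ and may be negative.

\begin{prop}\label{certificate}
The function $v_b$ is continuous on $\R$ and $C^1$ on $[0,\infty)$. Moreover:
\begin{enumerate}[(i)]
\item $v_b(y)=\sigma_b(\ell+y)$ for $y\leq0$, $v_b'\geq1$ everywhere, and $v_b'=1$ on $[b,\infty)$;
\item $\Lg v_b+\Lambda_b$ is nonnegative on $(-\infty,0)$, zero on $[0,b]$ and nonpositive on $(b,\infty)$.
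\end{enumerate}
\end{prop}

\begin{proof}
On $(-\infty,b]$ we have $p_b=1+\delta W_1-\delta w(b)W$. By \eqref{wmono}, the derivative of this expression at $y\in[0,b]$ is $\delta W'(y)(w(y)-w(b))\leq0$. As $p_b(0)\leq1$ and $p_b$ is constant on $[b,\infty)$, the function $p_b$ is nonincreasing on $\R$ and continuous on $[0,\infty)$. This gives the regularity and (i).

For $y<0$ we compute $\Lg v_b(y)+\Lambda_b=\sigma_b\delta(w(b)-y)\geq0$. On $(-\infty,b]$,
\[
v_b(y)=\sigma_b\big(\ell+y+\delta W_2(y)-\delta w(b)W_1(y)\big),
\]
so $\Lg v_b=\sigma_b(\mu-\delta\ell-\delta w(b))=-\Lambda_b$ on $[0,b]$. For $y>b$,
\[
\Lg v_b(y)-\Lg v_b(b)=\sigma_b\int_b^y\big\{\lambda\,\E[p_b(r-Y_1)]-(\lambda+\delta)p_b(b)\big\}\,dr .
\]
The integrand is nonincreasing in $r$. It vanishes at $r=b$, because $1+\delta W_1-\delta w(b)W$ is annihilated by $\Lg$ on $[0,\infty)$ and has derivative zero at $b$. This proves (ii).
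\end{proof}

The sign pattern in (ii) lets the same function bound an arbitrary strategy from above and a barrier with more capital from below. Terms containing $e^{-\delta\tau}$ are read as zero on $\{\tau=\infty\}$.

\begin{thm}\label{constant}
Let $D\in\Theta_x$, and let $d\in[0,\infty)$ satisfy
\begin{equation}\label{H2}
\E_x\big[e^{-\delta\tau^D}|X^D_{\tau^D}|\big]\leq(\me_*+d)\,\E_x\big[e^{-\delta\tau^D}\big].
\end{equation}
Then there is a constant barrier $\beta\in[0,\infty]$ with
\[
\Psi^\beta(x+d)=\Psi^D(x)\qquad\text{and}\qquad\V^\beta(x+d)\geq\V^D(x).
\]
Some finite $d$ always satisfies \eqref{H2}. If $\me^*<\infty$, then $d=\Delta$ does so for every $D$, and hence
\[
V^K(x)\leq\sup\big\{\V^\beta(x+\Delta):\ \beta\in[0,\infty],\ \Psi^\beta(x+\Delta)\geq K\big\}.
\]
\end{thm}

\begin{proof}
The statements about \eqref{H2} follow from Lemma \ref{deficit}. Let $\ell=\me_*+d$, which is positive by \eqref{H2}. For each $\beta\in[0,\infty)$ choose a function $v$ and a real number $L(\beta)$ as follows.
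\begin{itemize}
\item If $\beta\geq d$, take $v=v_{\beta-d}$ and $L(\beta)=\Lambda_{\beta-d}$.
\item If $\beta<d$, take $v(y)=\ell+y$ and $L(\beta)=\delta\ell-\mu$, so that $\Lg v(y)+L(\beta)=-\delta y$.
\end{itemize}
In both cases $v(y)=\sigma(\ell+y)$ for $y\leq0$, with some $\sigma>0$. Also $v'\geq1$, with equality on $[\beta-d,\infty)$. Finally, $\Lg v+L(\beta)$ is nonpositive on $[0,\infty)$ and nonnegative on $(-\infty,\beta-d]$.

Apply Lemma \ref{verification}(i) to $v$ and $D$. The term at ruin is $\sigma\,\E[e^{-\delta\tau}(\ell-|X^D_\tau|)]$, which is nonnegative by \eqref{H2}. Then apply Lemma \ref{verification}(ii) to $v(\cdot-d)$ and the barrier $\beta$, started at $x+d$. The term at ruin is now $\sigma\,\E[e^{-\delta\tau}(\me_*-|X^\beta_\tau|)]$, which is nonpositive by Lemma \ref{deficit}. Together these give
\begin{equation}\label{lagr}
\V^D(x)+L(\beta)\Psi^D(x)\leq v(x)\leq\V^\beta(x+d)+L(\beta)\Psi^\beta(x+d).
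\end{equation}
The barrier $0$ is ruined at the first claim, and paying nothing postpones ruin as long as possible, so
\[
\Psi^0(x+d)\leq\Psi^D(x)\leq\Psi^\infty(x+d).
\]
If $\Psi^\beta(x+d)=\Psi^D(x)$ for some finite $\beta$, then \eqref{lagr} finishes the proof. Otherwise, by continuity, $\Psi^\beta(x+d)<\Psi^D(x)=\Psi^\infty(x+d)$ for all finite $\beta$. By \eqref{wmono}, $L(\beta)>0$ for large $\beta$, and then \eqref{lagr} gives $\V^D(x)\leq\V^\beta(x+d)$. Letting $\beta\to\infty$ shows that $\V^D(x)=0$, so $\beta=\infty$ has the required properties.
\end{proof}

\begin{remark}
For exponential claims with rate $\alpha$ we have $\Delta=0$ and $\ell=1/\alpha$. Then \eqref{test} gives $\Lambda_0=(\lambda+\delta)^2/(\alpha\lambda)-c$, which is the critical multiplier of \cite{HJ,TA}.
\end{remark}

We now give the barrier no extra capital. The next result does not follow directly from Theorem \ref{constant}, since below the barrier a unit of capital can be worth much more than a unit of dividends. Write
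\[
J^b(y)=\V^b(y)+\Lambda\Psi^b(y),\qquad B_\Lambda(x)=\sup_{b\in[0,\infty]}J^b(x).
\]

\begin{thm}\label{additive}
Let $\me^*<\infty$. For every $\Lambda\geq0$ and every $x\geq0$,
\[
B_\Lambda(x)\leq V_\Lambda(x)\leq B_\Lambda(x)+\Delta .
\]
\end{thm}

\begin{proof}
Only the second inequality needs a proof. Take $\ell=\me^*$ in \eqref{test}. Lemma \ref{verification}(ii), Lemma \ref{deficit} and the identity $\sigma_b\E_b[e^{-\delta\tau^b}]=1$ give
\begin{equation}\label{atb}
v_b(b)-\V^b(b)-\Lambda_b\Psi^b(b)=\sigma_b\,\E_b\big[e^{-\delta\tau^b}(\me^*-|X^b_{\tau^b}|)\big]\leq\Delta .
\end{equation}
Let $D\in\Theta_x$. For $b\leq x$ we have $v_b(x)=x-b+v_b(b)$. Hence, by Lemma \ref{verification}(i), Lemma \ref{deficit} and \eqref{atb},
\begin{equation}\label{above}
\V^D(x)+\Lambda_b\Psi^D(x)\leq v_b(x)\leq\V^b(x)+\Lambda_b\Psi^b(x)+\Delta .
\end{equation}
Since $\Lambda_b$ is continuous in $b$, one of the following three cases occurs.

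\smallskip
\emph{Case 1: $\Lambda=\Lambda_b$ for some $b\in[0,x]$.} Then \eqref{above} is the required bound.

\smallskip
\emph{Case 2: $\Lambda<\Lambda_0$.} Since $\Psi^D(x)\geq\Psi^0(x)$, we have $(\Lambda-\Lambda_0)\Psi^D(x)\leq(\Lambda-\Lambda_0)\Psi^0(x)$. Add this to \eqref{above} with $b=0$.

\smallskip
\emph{Case 3: $\Lambda>\Lambda_b$ for all $b\in[0,x]$.} Put
\[
\zeta(b)=\frac{1+\Lambda W(b)}{W'(b)},\qquad\kappa=\sup_{b\geq x}\zeta(b),\qquad f=\kappa W-\Lambda W_1 .
\]
By \eqref{formulas}, $J^b=\zeta(b)W-\Lambda W_1$ on $[0,b]$. Therefore $f(x)\leq B_\Lambda(x)\leq x+(c+\Lambda)/\delta$, and in particular $\kappa$ is finite. On $[0,\infty)$ we have $\Lg f+\Lambda=0$ and $f'-1=(\kappa-\zeta)W'$. Let
\[
F_0=f+\Delta\one_{[0,\infty)} .
\]
Since $\Lg\one_{[0,\infty)}\leq0$ on $[0,\infty)$, we have $\Lg F_0+\Lambda\leq0$ there. It remains to correct $F_0$ on the set $\{y\geq0:f'(y)<1\}$.

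This set is a relatively open subset of $[0,x)$. Let $I_1,I_2,\dots$ be its components, which may be finitely many or none, and let $y_i\leq x$ be the right endpoint of $I_i$. Then $f'(y_i)=1$, so $\zeta(y_i)=\kappa$ and $f(y_i)=J^{y_i}(y_i)$. Define $F_i=0$ on $(-\infty,0)$ and
\[
F_i=v_{y_i}+(\Lambda-\Lambda_{y_i})\Psi^{y_i}+C_i\quad\text{on }[0,y_i],
\]
where the constant $C_i$ is chosen so that $F_i(y_i)=F_0(y_i)$. By \eqref{atb}, $C_i\geq0$. We claim that
\begin{equation}\label{Fi}
F_i'\geq1\quad\text{and}\quad\Lg F_i+\Lambda\leq0\quad\text{on }[0,y_i).
\end{equation}
The first inequality holds because $\Lambda>\Lambda_{y_i}$ and $\Psi^{y_i}=(1-p_{y_i})/\delta$ is nondecreasing. For the second, note that replacing $v_{y_i}$ by zero on $(-\infty,0)$ lowers $\Lg v_{y_i}(y)$ by $\lambda\sigma_{y_i}\bar G(y)(\me^*-\me(y))\geq0$. The first term of $F_i$ thus contributes at most $-\Lambda_{y_i}$ to $\Lg F_i$. By \eqref{formulas} the second contributes $-(\Lambda-\Lambda_{y_i})$, and the third contributes at most zero. This proves \eqref{Fi}. On $I_i$ the difference $F_i-F_0$ is strictly increasing, and it vanishes at $y_i$. Hence
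\begin{equation}\label{strict}
F_i<F_0\quad\text{on }I_i .
\end{equation}

Let $u_n(y)$ be the minimum of $F_0(y)$ and of those $F_i(y)$ with $1\leq i\leq n$ and $y\leq y_i$. This function vanishes on $(-\infty,0)$. It is locally Lipschitz on $[0,\infty)$, because $F_i(y_i)=F_0(y_i)$. Let $y>0$ be a point of differentiability of $u_n$ other than $y_1,\dots,y_n$, and let $F_i$, $0\leq i\leq n$, attain the minimum at $y$. Then $u_n\leq F_i$ on $(-\infty,y]$ and near $y$, with equality at $y$. It follows that
\[
u_n'(y)=F_i'(y),\qquad\Lg u_n(y)\leq\Lg F_i(y)\leq-\Lambda .
\]
If $i\geq1$, then $u_n'(y)\geq1$. If $i=0$, then $y\notin I_1\cup\dots\cup I_n$ by \eqref{strict}. In both cases $u_n'(y)\geq\gamma_n$, where $\gamma_n$ is the infimum of $f'$ over $\bigcup_{j>n}I_j$, or $\gamma_n=1$ if this union is empty. The function $f'$ is uniformly continuous on $[0,x]$ and equals $1$ at each $y_j$, and the lengths of the $I_j$ are summable. Hence $\gamma_n\to1$. For large $n$, Lemma \ref{verification}(i) gives
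\[
\gamma_n\V^D(x)+\Lambda\Psi^D(x)\leq u_n(x)\leq f(x)+\Delta\leq B_\Lambda(x)+\Delta ,
\]
and we let $n\to\infty$.
\end{proof}

For exponential claims, the value of \eqref{P2} is computed in \cite{HJ} as an infimum over multipliers of barrier values. The same formula is accurate to within $\Delta$ in general.

\begin{cor}\label{dualformula}
Let $\me^*<\infty$ and $K\leq\Psi^\infty(x)$, and put $\hat V=\inf_{\Lambda\geq0}\{B_\Lambda(x)-\Lambda K\}$. Then $V^K(x)\leq\hat V+\Delta$. If $\mathcal F_0$ carries a uniform random variable, then a lottery at time zero between two constant barriers is feasible for \eqref{P2} and has value $\hat V$, so that
\[
\hat V\leq V^K(x)\leq\hat V+\Delta .
\]
\end{cor}

\begin{proof}
We have $V^K(x)\leq V_\Lambda(x)-\Lambda K$ for all $\Lambda\geq0$, so the upper bound follows from Theorem \ref{additive}. The curve $\Gamma=\{(\Psi^b(x),\V^b(x)):b\in[0,\infty]\}$ is compact. By the minimax theorem, $\hat V$ is the maximum of $v$ over the points $(\psi,v)$ of the convex hull of $\Gamma$ with $\psi\geq K$. A maximiser lies on the boundary of this planar convex hull, and so it is a convex combination of two points of $\Gamma$.
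\end{proof}

\section{Examples}\label{examples}

Fix $\theta\in[0,1)$. In the first three examples the claims are bounded by $1$, so that $\Delta\leq\me^*\leq1$. They show that Theorems \ref{main}, \ref{constant} and \ref{additive} become false if $\me^*$ and $\Delta$ are replaced by $\theta\me^*$ and $\theta\Delta$. None of the strategies below is randomised. We shall use that, by \eqref{barrier}, a barrier with initial capital $z$ satisfies
\begin{equation}\label{crude}
D^b_s\leq\big(z+cs-b(s)\big)^+ .
\end{equation}

\begin{example}[The capital in Theorem \ref{main}]
Put $\varepsilon=(1-\theta)/5$, $t=\varepsilon/4$ and $s=t^2$. Large claims, uniform on $[1-\varepsilon,1]$, arrive at rate $1$. Small claims, uniform on $[0,\eta]$, arrive at the rate $r$ defined by $e^{-rs}=\varepsilon$. Let $c=2$ and $x=1+\varepsilon$. For small $\eta$ we have $\mu>0$. The strategy $D$ pays $1$ at time $s$ if $0<S_s\leq\varepsilon$, and pays nothing else.

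As $\eta\to0$, the probability that the small claims up to time $t$ total more than $\varepsilon$ tends to zero. Outside that event, ruin by time $t$ needs either two large claims, or one large claim together with a small claim before $s$. Hence
\[
\lim_{\eta\to0}\E_x[D_s]=(1-\varepsilon)e^{-s}>1-2\varepsilon,\qquad
\limsup_{\eta\to0}\Prob_x(\tau^D\leq t)\leq\frac{t^2}2+(1-\varepsilon)t=t-\frac72t^2 .
\]
Consider a barrier with initial capital at most $x+\theta$ and $\E[D^b_s]\geq1-2\varepsilon$. By \eqref{crude}, $b\leq\theta+3\varepsilon+2t<1-\varepsilon$ on $[s,t]$. Every large claim in $(s,t]$ is then fatal, and
\[
\Prob(\tau^b\leq t)\geq1-e^{-(t-s)}\geq t-\frac32t^2 .
\]
For small $\eta$, no barrier with that capital matches both $\E_x[D_s]$ and $\Prob_x(\tau^D>t)$. Taking $a=\one_{[0,s]}$ and a bound on $\Prob(\tau\leq t)$ shows that Corollary \ref{sandwich} is sharp in the same sense.
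\end{example}

\begin{example}[The capital in Theorem \ref{constant}]
Let the claims be uniform on $[1-\varepsilon,1]$, with $\lambda=1$, $c=2$ and $x=1$. The strategy $D$ pays $1$ at a time $s>0$ if no claim has occurred, and pays nothing else. Then $\V^D(1)=e^{-(1+\delta)s}$. Also $\Psi^D(1)>1/(1+\delta)$, since a first claim before $s$ is survived. A constant barrier $\beta<1-\varepsilon$ has $\Psi^\beta=1/(1+\delta)$. A constant barrier $\beta\geq1-\varepsilon$ with initial capital at most $1+\theta$ has $\V^\beta\leq\theta+\varepsilon+2/\delta$. Choose $\varepsilon$ small, $\delta$ large and then $s$ small. No constant barrier with that capital dominates $D$.
\end{example}

\begin{example}[The loss in Theorem \ref{additive}]
Let $0<p<1-\theta$, $\lambda=1$, $x=1$ and $\Lambda=1/p$. With probability $p$ a claim is large, uniform on $[1-\eta/2,1]$. Otherwise it is small, uniform on $[\eta,2\eta]$, where $\eta<1/4$. Let $M$ be the index of the first large claim, so that $\E[T_M]=1/p$.

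A barrier $b<1-\eta/2$ is ruined by time $T_M$, so $J^b(1)\leq1+(c+\Lambda)/p$. A barrier $b\geq1-\eta/2$ satisfies $J^b(1)\leq\eta/2+(c+\Lambda)\E_1[\tau^\infty]$, where $\tau^\infty$ is the time of ruin without dividends. For small $c$ the drift is negative and $\tau^\infty$ is integrable. As $c\downarrow0$ it decreases to the first time at which $S_t>1$. That time is $T_2$ if $M=1$ and at most $T_M$ otherwise, so its mean is at most $1/p+p$. Therefore, uniformly in $\delta$,
\[
\limsup_{c\to0}B_\Lambda(1)\leq p^{-2}+1+\eta/2 .
\]
Now let $D$ pay $1-\sqrt\eta$ at time $T_1$ if the first claim is small, and nothing else. With $n=\lfloor1/(2\sqrt\eta)\rfloor$ we have $\tau^D\geq T_2$ if $M=1$, and $\tau^D\geq T_{M\wedge n}$ otherwise. For every $c$,
\[
\liminf_{\delta\to0}V_\Lambda(1)\geq(1-p)(1-\sqrt\eta)+\frac{\E[M\wedge n]+p}{p}.
\]
As $\eta\to0$ the right-hand side tends to $p^{-2}+1+(1-p)$. Choosing $\eta$, then $c$ and then $\delta$ small, we obtain $V_\Lambda(1)-B_\Lambda(1)>\theta$. This example uses $\Lambda>0$ and $\mu<0$.
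\end{example}

\begin{example}[Negative loading]
Let $\mu<0$, with any $G$, and fix any $\ell>0$. Put $q=e^{-\lambda}$ and $t=(1-q/2)x/|\mu|$. The strategy $D$ pays $x$ at time $1$ if no claim has occurred, and pays nothing else. Then $\E_x[D_1]=qx$, and the strong law of large numbers gives $\liminf_{x\to\infty}\Prob_x(\tau^D>t)\geq1-q$. By \eqref{crude}, a barrier with initial capital $x+\ell$ and $\E[D^b_1]\geq qx$ has $b(1)\leq(1-q)x+\ell+c$. Hence
\[
\Prob_{x+\ell}(\tau^b>t)\leq\Prob\big((1-q)x+\ell+c+\xi_{t-1}\geq0\big)\longrightarrow0\quad\text{as }x\to\infty .
\]
So when $c<\lambda m$, no amount of extra capital that is independent of $x$ makes \eqref{domination} true.
\end{example}

\section{Conclusions and future work}\label{conclusions}

When the loading is nonnegative and the mean excess function is bounded, whatever a dividend strategy achieves in expected payments and in survival is achieved by a deterministic barrier with extra capital $\me^*$. The capital is needed only to offset the deficit that the original strategy leaves at ruin. For the discounted lifetime constraint a constant barrier is enough, and only the variation $\Delta$ of the mean deficit has to be offset. This explains the exact optimality of barriers for exponential claims, where the mean deficit is the same for all strategies.

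Several questions remain. We do not know whether $\me^*$ can be replaced by $\Delta$ in Corollary \ref{sandwich} for nonincreasing discount functions, or whether the constant in Theorem \ref{additive} is sharp when $\Lambda=0$. The bounds are sharp in the worst case but not for each distribution: for a log-convex tail the loss in de Finetti's problem is zero \cite{LR}, although $\Delta$ may be infinite. A bound in terms of the distance from log-convexity would join the two results and might give uniform statements for heavy tails.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{deficit}
For every $D\in\Theta_x$ we have $\me_*\leq\E_x[\,|X_\tau|\mid\tau]\leq\me^*$ a.s. on $\{\tau<\infty\}$. On $\{\tau<T\}$, with $T$ finite, the upper bound can be replaced by $\sup_{y\leq x+cT}\me(y)$, which is finite. Also $\E_x[e^{-\delta\tau}|X_\tau|]\leq\lambda m/\delta$.
\end{lemma}

\begin{proof}
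By admissibility, a claim at a time $t\leq\tau$ causes ruin exactly when it exceeds $X_{t-}$, and the deficit is then the excess. For Borel $g\geq0$ the compensation formula gives
\begin{align*}
\E_x[g(\tau);\tau<\infty]&=\lambda\,\E_x\int_0^\tau g(t)\,\bar G(X_{t-})\,dt,\\
\E_x[g(\tau)|X_\tau|;\tau<\infty]&=\lambda\,\E_x\int_0^\tau g(t)\,\bar G(X_{t-})\,\me(X_{t-})\,dt,
\end{align*}
where $\bar G\me=0$ wherever $\bar G=0$. The bounds follow, since $X_{t-}\leq x+ct$ and $\bar G\me\leq m$. Finally, either $\bar G(x+cT)>0$, and then $\me\leq m/\bar G(x+cT)$ on $[0,x+cT]$, or the claims are bounded and so is $\me$.
\end{proof}

\begin{lemma}\label{order}
Let $\ell>0$ and $\varepsilon\geq0$. Let $\rho$ and $\nu$ be finite measures with bounded supports in $[0,\infty)$ and $[\ell,\infty)$ respectively, such that $H_\rho(k)\geq H_\nu(k)-\varepsilon$ for all $k\in[\ell,\infty]$. Then $|\rho|\geq|\nu|-\varepsilon/\ell$. For every concave, nondecreasing, $1$-Lipschitz function $\phi$ on $[0,\infty)$ with $\phi(0)\geq0$,
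\[
\int\phi\,d\rho\geq\int\phi\,d\nu-\Big(1+\frac{\phi(0)}{\ell}\Big)\varepsilon .
\]
\end{lemma}

\begin{proof}
For $k\leq\ell$ we have $H_\nu(k)=k|\nu|$. Hence $\ell|\rho|\geq H_\rho(\ell)\geq\ell|\nu|-\varepsilon$, which is the first assertion. Since $H_\rho$ is concave and vanishes at zero, for $k<\ell$ we get
\[
H_\rho(k)\geq\frac k\ell H_\rho(\ell)\geq H_\nu(k)-\varepsilon .
\]
The hypothesis therefore holds for all $k\in[0,\infty]$. Now write
\[
\phi(y)=\phi(0)+\int_{(0,\infty]}(y\wedge k)\,\pi(dk),
\]
where $\pi((y,\infty])$ is the right derivative of $\phi$ at $y$. The mass of $\pi$ is at most one, and integrating against $\rho-\nu$ gives the second assertion.
\end{proof}

\begin{lemma}\label{compact}
Let $z\geq0$ and let $b^{(n)}$ be barriers with $b^{(n)}(0)\leq z$. There are a barrier $b$ and a subsequence along which
\[
\E_z\big[D_t^{b^{(n)}}\big]\to\E_z\big[D^b_t\big]\quad\text{and}\quad\Prob_z\big(\tau^{b^{(n)}}>t\big)\to\Prob_z(\tau^b>t)
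\]
for every $t>0$ at which $b$ is continuous.
\end{lemma}

\begin{proof}
The functions $ct-b^{(n)}(t)$ are nondecreasing, with values in $[-z,ct]$. By Helly's theorem there is a barrier $b$ such that, along a subsequence, $b^{(n)}(t)\to b(t)$ at every continuity point $t>0$ of $b$. Fix such a $t$.

Almost surely, $t$ is not a claim time and no claim time is a discontinuity of $b$ or of any $b^{(n)}$. Since $G$ is continuous, we also have almost surely $X^b_{T_i}\neq0$ for all $i\geq1$ with $T_i\leq\tau^b$. Induction on $i$ in \eqref{recursion} now shows the following for each such $i$: for large $n$ the barrier $b^{(n)}$ is not ruined before $T_i$, and $X^{b^{(n)}}_{T_i}\to X^b_{T_i}$. There are finitely many claims up to time $t$. So for large $n$ either both barriers survive to $t$ or both are ruined at the same claim, and the surplus stopped at ruin converges at time $t$. The dividends converge as well, since $D_t=z+\xi_{t\wedge\tau}-X_{t\wedge\tau}$. They are bounded by $z+ct$, and bounded convergence finishes the proof.
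\end{proof}

\begin{lemma}\label{verification}
Let $u:\R\to\R$ be affine on $(-\infty,0)$ and locally Lipschitz on $[0,\infty)$. Let $\gamma\geq0$, $L\in\R$ and $x\geq0$.
\begin{enumerate}[(i)]
\item If $u'\geq\gamma$ and $\Lg u+L\leq0$ almost everywhere on $(0,\infty)$, then for every $D\in\Theta_x$
\[
\gamma\V^D(x)+L\Psi^D(x)+\E_x\big[e^{-\delta\tau}u(X_\tau)\big]\leq u(x).
\]
\item If $u$ is piecewise $C^1$ on $[0,\infty)$ and $u'=\gamma$ on $[\beta,\infty)$ for some $\beta\in[0,\infty)$, then under the constant barrier $\beta$
\[
\gamma\V^\beta(x)-\E_x\int_0^\tau e^{-\delta t}\Lg u(X_t)\,dt+\E_x\big[e^{-\delta\tau}u(X_\tau)\big]=u(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u_\eta(y)=\int u(y+r)\chi_\eta(r)\,dr$, where $\chi_\eta$ is a smooth probability density supported in $(0,\eta)$ and $\eta\leq1$. Then $u_\eta$ is smooth, and $u_\eta'\geq\gamma$ and $\Lg u_\eta+L\leq0$ everywhere on $[0,\infty)$. Apply the change of variables formula to $e^{-\delta s}u_\eta(X_s)$ up to time $t\wedge\tau$, settling each claim before any simultaneous dividend. Dividends move the surplus within $[0,\infty)$, so they lower $u_\eta(X)$ by at least $\gamma$ times their amount. Compensating the claims, we obtain
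\[
\E_x\big[e^{-\delta(t\wedge\tau)}u_\eta(X_{t\wedge\tau})\big]\leq u_\eta(x)-L\,\E_x\int_0^{t\wedge\tau}e^{-\delta s}ds-\gamma\,\E_x\int_{[0,t]}e^{-\delta s}dD_s .
\]
All terms are integrable, because $-S_t\leq X_s\leq x+ct$ for $s\leq t\wedge\tau$ and $|u_\eta(y)|\leq C(1+|y|)$ on $(-\infty,x+ct]$, uniformly in $\eta$. As $u$ is right-continuous, $u_\eta\to u$ pointwise, and the inequality holds for $u$ by dominated convergence. Finally let $t\to\infty$, using $u\geq u(0)$ on $[0,\infty)$ and the last assertion of Lemma \ref{deficit}.

(ii) The initial payment lowers $u(X)$ by $\gamma D_0$. Afterwards the surplus stays in $[0,\beta]$ until ruin, and $dD_t=c\one_{\{X_t=\beta\}}dt$. Between claims, the right derivative of $t\mapsto u(X_t)$ is $cu'(X_t)-\gamma c\one_{\{X_t=\beta\}}$. The computation in (i) therefore applies to $u$ itself, with equality and with $\Lg u(X_s)$ in place of $-L$. Since $u$ and $\Lg u$ are bounded on $[0,\beta]$, we may let $t\to\infty$.
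\end{proof}

\end{document}
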